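# The Communication Complexity of Surplus Transfers in the Single Transferable Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

The Single Transferable Vote (STV) fills $k$ seats from the rankings of $n$ voters over $m$ candidates. Its variants differ in how they pass on the surplus of an elected candidate. De Panafieu, Durand and Lang [2026] state that, for fixed $k$, its communication complexity is $\Theta(n(\log m)^2)$ whatever the transfer mechanism. We show that the mechanism matters. With exact fractional (Gregory) transfers, the complexity is $\Theta(nm)$ as soon as there are two seats. If weights are rounded down to multiples of $1/D$, it is $\Theta(nd(\log(2m/d))^2)$ for fixed $k\ge2$, where $d=\min(\sqrt D,m)$. It is $\Theta(n(k+(\log m)^2))$ when whole ballots are retired in a fixed order, and $\Theta(n(m+k\log k))$ under Meek's method with $k\ge2$. These bounds concern deterministic protocols, the Droop quota and a fixed tie-breaking order. They hold for large $m$, $k\le m/8$ and $n\ge m^4$ ($n\ge m^{16}$ for Meek's method).

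## 1 Introduction

Adopting STV means deciding what happens to the votes that a winner does not need. One may pass on some ballots at full value, or all of them at a reduced value. In the second case, one must also choose how many decimals to keep. These choices are usually weighed in terms of fairness and ease of counting. We ask whether they also change how much voters must reveal.

For Instant-Runoff Voting (IRV), the one-seat case, an interactive protocol needs only $O((\log m)^2)$ bits per voter on average [Conitzer and Sandholm, 2005]. A voter is consulted again only when her candidate is eliminated, and that candidate has few supporters. De Panafieu, Durand and Lang [2026] proved this bound optimal. Their Theorem 4 extends it to STV with a fixed number of seats, and is stated independently of the way weights are updated.

With fractional transfers, however, a candidate with a low score can have very many supporters. Suppose that there are two seats, and that one candidate exceeds the quota by a single vote. A third of the electorate then shares a total weight of one. These voters may be transferred in every later round, and may decide each close elimination.

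We show that no protocol avoids the resulting cost, and we determine its order. The table gives our bounds, under the assumptions of Section 3.1, with $d=\min(\sqrt D,m)$.

| Surplus transfer | Seats (always $k\le m/8$) | Communication complexity |
|---|---|---|
| Whole ballots, fixed retirement order | $k\ge1$ | $\Theta(n(k+(\log m)^2))$ |
| Gregory, precision $1/D$ | $2\le k\le d(\log(2m/d))^2$ | $\Theta(nd(\log(2m/d))^2)$ |
| Gregory, exact | $k\ge2$ | $\Theta(nm)$ |
| Meek | $k\ge2$ | $\Theta(n(m+k\log k))$ |

For fixed $k\ge2$, the bound $\Theta(n(\log m)^2)$ is thus correct for whole ballots and for each fixed precision, but false for exact Gregory transfers. Between these cases, the cost is governed by the *square root* of $D$. The theorem of de Panafieu et al. on IRV is unaffected.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves our main result, on Gregory transfers. Section 5 treats whole ballots and Meek's method, and Section 6 discusses the consequences.

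## 2 Background and Related Work

### 2.1 Surplus Transfers

Tideman [1995] surveys the variants of STV. Irish parliamentary elections transfer whole ballots. Scottish local elections use the weighted inclusive Gregory method, with values truncated to five decimals. Meek's method also lets candidates who are already elected receive further votes [Hill, Wichmann and Woodall, 1987]. McCune and Naber [2026] study ballot exhaustion in real multiwinner counts.

### 2.2 Communication Complexity of Voting Rules

Conitzer and Sandholm [2005] obtained tight bounds for many rules, including $\Theta(n\log m)$ for plurality, $\Theta(nm)$ for Bucklin and $\Theta(nm\log m)$ for Borda. Ayadi et al. [2019] refine their IRV protocol in practice. Other models of elicitation bound the number of candidates in a query [Halpern, Hossain and Tucker-Foltz, 2024] or measure a competitive ratio [Shah and Yu, 2026].

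The closest work is that of de Panafieu et al. [2026]. Their upper bound for STV takes the perfectly symmetric profile to be the worst case. In that profile all eliminations precede all elections, so ballots of small weight play no role.

Our protocol is theirs, with answers compressed by adaptive Shannon coding (see Gagie [2007]). The new ingredient is its analysis. Our lower bounds use fooling sets, as theirs do, but with different profiles. Steering a count through a series of near ties is an idea familiar from the hardness proof of Bartholdi and Orlin [1991].

## 3 Framework

### 3.1 Rankings and Profiles

A *profile* gives a complete ranking of the $m$ candidates for each of the $n$ voters. A *mixture* of two profiles $P,P'$ takes each voter's ranking from one of them. The mixture $P^{-v}+P'^{v}$ takes only that of voter $v$ from $P'$.

Throughout, $m$ exceeds a sufficiently large absolute constant, $1\le k\le m/8$, and $n\ge m^4$. For Meek's method we assume $n\ge m^{16}$. The quota is $Q=\lfloor n/(k+1)\rfloor+1$, and ties are resolved by a fixed priority order on the candidates. Logarithms are in base 2, and all implied constants are absolute.

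### 3.2 Communication Complexity of Voting Rules

In a protocol, a central authority adaptively asks voters for bits about their own rankings, until it knows the winners. Its own messages are free. The *communication complexity* of a rule is the least worst-case number of bits sent by voters in a deterministic protocol.

We call a set $\mathcal F$ of profiles a *fooling set* if some candidate $z$ wins in every profile of $\mathcal F$, while any two distinct profiles of $\mathcal F$ have a mixture in which $z$ loses. Two profiles with the same transcript share it with all their mixtures. Hence the complexity is at least $\log|\mathcal F|$ [Kushilevitz and Nisan, 1997].

In our constructions, $z$ has the highest priority. We specify only the beginning of each ranking, and the other candidates follow in a fixed order. Candidates given no role are *idle*: they have score zero, and eliminating them changes nothing.

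### 3.3 Single Transferable Vote (STV)

Initially, all candidates are *active* and all ballots have weight 1. Each ballot lies in the *pile* of its favorite active candidate, whose *score* is the total weight of that pile. In each round, the candidate with the highest score is elected if that score is at least $Q$. Otherwise, the candidate with the lowest score is eliminated. In both cases the candidate ceases to be active. The count stops when $k$ candidates are elected, or when the elected and active candidates together number $k$, in which case they all win.

When a candidate is elected with score $s$, a *transfer rule* lowers the weights in its pile to a total of at most $s-Q$. The rule may depend on the count so far and on the next preferences in that pile. Ballots of weight zero are *retired*.

- **Gregory transfers with precision $1/D$**, for a positive integer $D$, replace each weight $w$ by $\lfloor Dw(s-Q)/s\rfloor/D$.
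- **Exact Gregory transfers**, denoted by $D=\infty$, replace $w$ by $w(s-Q)/s$.
- **Whole-ballot transfers** retire the $Q$ ballots of the pile with the smallest voter numbers. The others keep weight 1.

Meek's method does not fit this scheme and is defined in Section 5.2.

## 4 Communication Complexity of Gregory Transfers

Let $d=\min(\sqrt D,m)$. Section 4.1 gives an upper bound for every transfer rule whose positive weights are at least $1/D$. Sections 4.2, 4.3 and 4.4 construct a fooling set, verify it, and count its elements.

### 4.1 A Compressed Preference Revelation Protocol

The authority simulates the count. It first *polls* all voters for their favorite candidate. After each nonfinal round, it polls the pile of the removed candidate for their favorite active candidate. There are at most $m$ polls.

**Encoding the answers.** Within a poll, voters answer in turn. Suppose that $i$ voters have answered and that $a_c$ of them named $c$. The next voter uses a prefix code in which $c$ has length $\lceil\log\frac{i+m}{a_c+1}\rceil$. Such a code exists by Kraft's inequality.

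If $p$ voters are polled and $p_c$ of them name $c$, the poll costs at most

$$
p+\log\binom{p+m-1}{p}+\log\frac{p!}{\prod_c p_c!}
\;\le\; m+\sum_c p_c\Bigl(2+\log\frac1{q_c}\Bigr). \tag{1}
$$

This holds for all positive numbers $q_c$ with sum at most 1, since $p!\prod_c(q_c^{p_c}/p_c!)\le1$. The protocol does not use the $q_c$, so we may choose them with hindsight.

**Moves and lengths.** Call each answer a *move* of a ballot. A move has *length* $\ell$ if its destination is the $\ell$-th candidate to be eliminated after the poll, or the $\ell$-th to be elected by quota after the poll. Set $q_c=\frac1{3m}+\frac1{6\ell^2}$ for such a destination, and $q_c=\frac1{3m}$ for all other candidates. These numbers sum to at most $1/3+\pi^2/18<1$.

By (1), apart from a total of $m^2$ bits, every move can be charged $O(\log m)$ bits, and a move of length $\ell$ can be charged $O(\log(2\ell))$ bits.

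The last moves of all ballots cost $O(n\log m)$ together, and we set them aside. Every other move has a length and arrives with positive weight. A ballot moves again only once its destination has been removed. So the lengths of its moves to elected candidates sum to at most $k$, and those of its moves to eliminated candidates sum to at most $m$.

Moves to elected candidates therefore cost $O(nk)$, and **the whole protocol costs $O(nm)$ under every transfer rule**. We now refine the bound for moves to eliminated candidates when $d=\sqrt D<m$.

**Short moves are rare.** Let $e_1,\dots,e_r$ be the eliminated candidates, in order, and let $\tau_j$ be the score of $e_j$ when it is eliminated. Put $\tau_j=0$ for $j\le0$. Scores of active candidates never decrease, so $(\tau_j)$ is nondecreasing. Moreover, $\tau_j\le n/(r-j+1)$, since $e_j,\dots,e_r$ are all active when $e_j$ is lowest.

For $j>\ell$, candidate $e_j$ already has score at least $\tau_{j-\ell}$ when $e_{j-\ell}$ is eliminated. All moves of length at most $\ell$ into $e_j$ come later. They thus carry total weight at most $\tau_j-\tau_{j-\ell}$, which is also true for $j\le\ell$. The moves of length at most $\ell$ into $e_1,\dots,e_I$ therefore number at most

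$$
D\sum_{j=1}^{I}(\tau_j-\tau_{j-\ell})\le D\ell\,\tau_I. \tag{2}
$$

**Summing over phases.** For each power of two $K\le r$, let *phase* $K$ consist of the $e_j$ with $K\le r-j+1<2K$. The first moves of each ballot into each phase cost $O(n(\log m)^2)$ altogether. Call the other moves into a phase *internal*. The internal moves of phase $K$ have total length at most $nK$. The phases with $K\le d$ thus contribute $O(nd)$.

For $K>d$, put $\lambda=K/d$. By (2), at most $D\lambda n/K=nd$ internal moves have length at most $\lambda$. At most $nK/\lambda=nd$ are longer. This balance is the source of the square root. Since $\log(2\ell)\le\log(2\lambda)+\ell/\lambda$, the internal moves of the phase satisfy

$$
\sum\log(2\ell)\le 2nd\log(2\lambda)+nd\le3nd\log(2m/d).
$$

There are at most $\log(2m/d)$ such phases. Finally, $(\log m)^2=O(d(\log(2m/d))^2)$, as one sees by separating the cases $d\le\sqrt m$ and $d>\sqrt m$. For every $D\le\infty$, the protocol therefore costs

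$$
O\Bigl(nk+nd\bigl(\log(2m/d)\bigr)^2\Bigr). \tag{3}
$$

### 4.2 Definition of the Fooling Set

We make $z$ survive a long series of eliminations, each by less than the weight of one ballot. There are $N$ *light* voters, whose ballots have weight $w\le1$ during these eliminations and vary within the fooling set. The other $H=n-N$ voters are *heavy*. Their ballots have weight 1 and never vary. An integer parameter $\beta$ controls how often light ballots move.

**Parameters.** We need

$$
4\le\beta\le m/16,\qquad H\ge n/3,\qquad N=\Omega(n),\qquad m\le wN\le\frac{H}{9\beta^2}. \tag{4}
$$

We use two settings.

*Setting A (any transfer rule).* Take $w=1$, $\beta=4$ and $N=\lfloor n/150\rfloor$. Then (4) is immediate.

*Setting B (Gregory transfers, $k\ge2$, $d\ge64$).* Take $\beta=\lfloor d/16\rfloor$ and $\sigma=\lceil2Q/d^2\rceil$. Introduce $\lfloor k/2\rfloor$ candidates called *gates*, each ranked first by $Q+\sigma$ light voters. Thus $N=\lfloor k/2\rfloor(Q+\sigma)$, which lies between $n/4$ and $2n/3$.

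Let $w$ be the weight of these ballots after their gate is elected. We have $1/D\le 1/d^2\le\sigma/(Q+\sigma)\le3/d^2$. Rounding thus loses at most a factor of 2, and $1/(2d^2)\le w\le3/d^2$. Hence $n/(8m^2)\le wN\le6H/d^2$, which gives (4).

**Candidates.** Let $J_0$ be the least multiple of $\beta$ that is at least $\max(2\beta,k+2)$. Then $J_0\le k+2\beta\le m/4$. Put

$$
p=\Bigl\lfloor\log\frac m{2J_0}\Bigr\rfloor\ge1,\qquad J=2^pJ_0\le m/2.
$$

Besides $z$ and any gates, we use *reserves* $x_1,\dots,x_{J_0}$ and *tests* $x_{J_0+1},\dots,x_J$. For $0\le h<p$, divide the tests with indices in $(2^hJ_0,2^{h+1}J_0]$ into $\beta$ consecutive *blocks* of size $2^hJ_0/\beta$.

The tests will be eliminated in decreasing order of index. We call *step $j$* the round in which the active candidates are $z,x_1,\dots,x_j$.

**Target scores.** For a test $x_j$, let $b_j$ be the size of its block and $\bar\jmath$ the largest index in that block. Note that $(\beta+1)b_j\le\bar\jmath\le2\beta b_j$. Define

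$$
L_j=\frac H{\bar\jmath+1},\qquad t_j=\lfloor L_j\rfloor-3j,\qquad u_j=\Bigl\lfloor\frac{wN}{b_j}\Bigr\rfloor,\qquad n_j=\Bigl\lfloor\frac{u_j}w\Bigr\rfloor.
$$

At step $j$, candidate $z$ will have score $t_j$, while $x_j$ will hold $t_j-u_j$ heavy ballots and $n_j$ light ballots. We need three estimates.

First, $L_j\ge m^3/3$ and $L_j\ge H/(3\beta b_j)$. Together with (4), this gives

$$
0.9L_j\le t_j\le\frac H{j+1}-3,\qquad u_j\le L_j/12. \tag{5}
$$

Second, for tests $x_i,x_j$ with $i<j$,

$$
t_i\ge t_j+3,\quad\text{and}\quad t_i-u_i\ge t_j+3\ \text{ if their blocks differ}. \tag{6}
$$

The first inequality holds because $L_i\ge L_j$. If the blocks differ, then $\bar\jmath\ge\bar\imath+b_i$, so $L_i-L_j\ge Hb_i/(3\beta b_i)^2\ge u_i$. As $u_i$ is an integer, the second follows.

Third, consecutive tests satisfy $L_{j-1}\le\frac54L_j$, because $b_j\le\bar\jmath/5$. With (5) and (6), we obtain

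$$
0\le t_{j-1}-t_j\le t_j-u_j. \tag{7}
$$

**Heavy ballots.** We define these through their itineraries. A test $x_j$ is *full* when it holds $t_j-u_j$ heavy ballots, and a reserve is never full. To *deal* a ballot is to give it to a remaining $x_i$ that holds the fewest heavy ballots among those that are not full.

1. Give $t_J$ heavy ballots to $z$, and deal the others one at a time.
2. For $j=J,\dots,J_0+2$, remove $x_j$, give $t_{j-1}-t_j$ of its ballots to $z$, and deal the rest.
3. Remove $x_{J_0+1}$ and give all its ballots to $z$.

Each heavy ballot ranks the $x_i$ that it visits, in order, and then $z$.

Dealing and removal preserve the following invariant: a remaining $x_i$ that is not full holds at most one ballot fewer than any other remaining $x_{i'}$. Just before $x_j$ is removed, the candidates $x_1,\dots,x_j$ share $H-t_j$ ballots. By (5), one of them holds at least $t_j+3$. Hence

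$$
\text{every }x_i\text{ with }i\le j\text{ is full or holds at least }t_j+2\text{ heavy ballots}. \tag{8}
$$

In particular, $x_j$ is full. By (7), the procedure can therefore always continue.

**Fooling set.** Assign the light voters to the reserves once and for all, as evenly as possible. Each light voter chooses at most one test in each block. She ranks her gate (if any), her chosen tests in decreasing order of index, her reserve, and then $z$.

The set $\mathcal F$ consists of all such profiles in which each test $x_j$ is chosen by exactly $n_j$ voters.

### 4.3 Proof of the Fooling Set Property

**Profiles of $\mathcal F$.** As long as the count follows the intended order of the tests, each reserve has score at most

$$
U=\frac{H+wN}{J_0}+2\le\frac n{k+2}+2<Q.
$$

By (5), the tests and $z$ have scores at most $U-1$. Thus the gates are elected first, the idle candidates are eliminated next, and nobody else reaches the quota up to and including step $J_0+1$. The count does not stop in the meantime, since the reserves alone outnumber the seats.

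At step $j$, candidate $z$ has score $t_j$. All voters who chose $x_j$ are in its pile, so its score is

$$
t_j-u_j+wn_j\in(t_j-w,\,t_j]. \tag{9}
$$

Every other active $x_i$ has score at least $t_j+2$:

- If $x_i$ is not full, this is (8).
- If it is full and lies in another block, its heavy ballots suffice, by (6).
- If it is full and lies in the block of $x_j$, all voters who chose it have already reached it. Its score then exceeds $t_i-1\ge t_j+2$.

Since $z$ has the highest priority, $x_j$ is eliminated, as intended.

For the last test, $j=J_0+1$, we have $\bar\jmath+1\le11J_0/8$. After its elimination, $z$ has score

$$
2t_j-u_j\ge1.7L_j\ge1.2H/J_0>U.
$$

Every ballot held by a reserve ranks $z$ next. So, while $z$ is active, no reserve gains any weight and $z$ remains strictly ahead. At least one seat is still open, and therefore $z$ wins.

**Mixed profiles.** Let $P\ne P'$ be in $\mathcal F$. Let $j$ be the largest index for which the sets of voters choosing $x_j$ differ. These sets have equal size, so some voter $v$ chooses $x_j$ in $P'$ but not in $P$. Consider $P^{-v}+P'^{v}$.

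Changing this ballot alters each score by at most $w\le1$, and the bound $U$ still applies. At every step $i>j$, the scores of $z$ and $x_i$ are unchanged, so $x_i$ is still eliminated. At step $j$, the score of $x_j$ has risen by $w$, and by (9) it now exceeds $t_j$. All other active $x_i$ have score at least $t_j+1$. Hence $z$ is eliminated, and $\mathcal F$ is a fooling set.

### 4.4 Cardinality of the Fooling Set

Consider a block of size $b$, and let $\nu$ be the common value of $n_j$ in it. Since $wN\ge m\ge b$, each of the two roundings that define $\nu$ loses at most a factor of 2. Thus $N/4\le b\nu\le N$.

Fix $\nu$ disjoint groups of $b$ light voters, and match each group bijectively with the block. This gives $(b!)^\nu\ge b^{b\nu/2}\ge b^{N/8}$ admissible choices. Choices in different blocks are independent, and the blocks at level $h$ have size at least $2^{h+1}$. Therefore

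$$
\log|\mathcal F|\ge\frac{N\beta}8\sum_{h=0}^{p-1}(h+1)
=\Omega\Bigl(n\beta\Bigl(\log\frac m{k+\beta}\Bigr)^2\Bigr). \tag{10}
$$

Use Setting A if $d<64$ and Setting B otherwise, so that $\beta=\Theta(d)$ and $\beta\le4d$. Write $\rho=2m/d$, and suppose that $k\le d(\log\rho)^2$. Then

$$
\frac m{k+\beta}\ge\max\Bigl(5,\frac{\rho}{10(\log\rho)^2}\Bigr).
$$

The bound (10) is then $\Omega(nd(\log\rho)^2)$, which matches (3). We have proved the following.

**Theorem 1.** *Let $m$ be sufficiently large, $n\ge m^4$ and $2\le k\le m/8$.*

1. *With exact Gregory transfers, STV has communication complexity $\Theta(nm)$.*
2. *With Gregory transfers of precision $1/D$, let $d=\min(\sqrt D,m)$. If $k\le d(\log(2m/d))^2$, then STV has communication complexity $\Theta(nd(\log(2m/d))^2)$.*

For fixed $k$ and large $m$, the condition in the second part holds for all $D$ simultaneously.

## 5 Related Settings

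We now turn to whole-ballot transfers (Section 5.1) and Meek's method (Section 5.2). In both constructions, $k-1$ seats go to predetermined candidates. Two finalists $z$ and $x$ share the remaining weight

$$
S=n-(k-1)Q,\qquad\text{where}\quad 2Q-k-1\le S\le2Q-1.
$$

At most one of them can reach the quota, and all other candidates are idle. The last seat thus goes to the finalist with the larger share, or to $z$ in case of a tie.

### 5.1 Whole-Ballot Transfers

**Upper bound.** Equation (3) with $D=1$ gives $O(n(k+(\log m)^2))$. This holds for every transfer rule that keeps the weights in $\{0,1\}$.

Setting A and (10) give a lower bound of $\Omega(n(\log m)^2)$ when $k\le\sqrt m$. For larger $k$, the term $nk$ dominates. It remains to prove a lower bound of $\Omega(nk)$ for $k\ge4$.

**Definition of the fooling set.** The idea is that the order of two elections determines which ballots are retired. Put $r=\lfloor k/4\rfloor$, $s=k-1-2r$ and $N=sQ\ge n/5$. Besides the finalists, we use pairs $a_i,b_i$ for $1\le i\le r$, with $a_i$ having priority over $b_i$, and candidates $f_1,\dots,f_s$.

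For each $i$, we have the following ballots, in increasing order of voter number:

- $Q$ ballots that rank $a_i$ first;
- one *marker* ballot $a_i\succ b_i\succ x\succ z$;
- $Q$ ballots $b_i\succ z\succ x$.

We add $\lceil S/2\rceil-r$ ballots $z\succ x$ and $\lfloor S/2\rfloor$ ballots $x\succ z$.

The remaining $N$ voters are *free* and have the largest numbers. Each of them ranks the pairs $1,\dots,r$ in succession, choosing the order within each pair, and then $f_1\succ\dots\succ f_s$. Let $\mathcal F$ contain all such profiles in which, for every $i$, exactly $\lfloor N/2\rfloor$ free voters prefer $a_i$ to $b_i$.

**Proof of the fooling set property.** Consider arbitrary choices by the free voters. When their ballots reach pair $i$, one of its members has score at least $Q+N/2$. Every candidate outside the pair has score at most $Q+r<Q+N/2$. The leading member is therefore elected and passes its free ballots to the other member, who is elected next. No free ballot is retired in these two rounds.

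If $a_i$ is elected first, the marker moves to $b_i$ and is retired there. This releases one of the original ballots of $b_i$, which moves to $z$. If $b_i$ is elected first, all its original ballots are retired, and the marker later moves to $x$.

After the pairs, $f_1,\dots,f_s$ are elected and absorb exactly the $sQ$ free ballots. If $b_i$ comes first in $e$ of the pairs, the shares of $z$ and $x$ are thus $\lceil S/2\rceil-e$ and $\lfloor S/2\rfloor+e$. So $z$ wins if and only if $e=0$.

In a profile of $\mathcal F$, the scores compared in pair $i$ are $Q+1+\lfloor N/2\rfloor$ for $a_i$ and $Q+\lceil N/2\rceil$ for $b_i$. Hence $e=0$. For distinct $P,P'\in\mathcal F$, some free voter $v$ prefers some $a_i$ to $b_i$ in $P$, and has the opposite preference in $P'$. In $P^{-v}+P'^{v}$, candidate $b_i$ is strictly ahead of $a_i$ when their turn comes, and $z$ loses.

**Cardinality of $\mathcal F$.** We have $\log|\mathcal F|=r\log\binom N{\lfloor N/2\rfloor}=\Omega(nk)$, which completes the proof.

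**Theorem 2.** *Let $m$ be sufficiently large, $n\ge m^4$ and $1\le k\le m/8$. With whole ballots retired in order of voter number, STV has communication complexity $\Theta(n(k+(\log m)^2))$.*

### 5.2 Meek's Method

Under Meek's method, one unit of weight flows down each ranking. Each candidate $c$ keeps a fraction $\varphi_c$ of the weight that reaches it. This *keep factor* is 0 for eliminated candidates and 1 for active candidates. The factors of the elected candidates are the unique numbers in $[0,1]$ that give each of them score exactly $Q$ (see Appendix A).

In each round, all active candidates with score at least $Q$ are elected. If there are none, the lowest is eliminated. The factors are then recomputed. We use exact arithmetic, with the quota and stopping rule of Section 3.

**Upper bound.** To compute the factors, it suffices to know each ranking down to its first active candidate, omitting eliminated candidates. We run the protocol of Section 4.1, polling the voters whose favorite active candidate has just been removed. Before naming her new favorite, a voter lists the elected candidates that she ranks between the old one and the new one. One extra bit per name distinguishes the two kinds of answer.

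Each voter lists each elected candidate at most once, using $O(\log k)$ bits. The argument by lengths still bounds the cost of the other answers by $O(nm)$. The total is $O(n(m+k\log k))$.

**A first lower bound.** In Setting B, no ballot reaches a gate other than its own first choice while $z$ is active. Meek's method therefore acts like exact Gregory transfers until the fate of $z$ is settled, and (10) gives $\Omega(nm)$. It remains to prove a lower bound of $\Omega(nk\log k)$. For this we may assume $g:=k-1\ge10$.

**Definition of the fooling set.** We use $g$ gates, which will all have the same keep factor in profiles of $\mathcal F$. Mixing will break this symmetry, and any asymmetry will benefit $x$.

Let $R=\lfloor Q/(2g)\rfloor$, and let $y\in(0,1)$ solve $Qy^g=R(1-y)$. Since $y^g\le1/2$, Bernoulli's inequality gives the first estimate below, and the others follow from it:

$$
1-y\ge\frac1{2g},\qquad y^g\ge\frac1{8g^2},\qquad y\ge\frac12. \tag{11}
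$$

There are three kinds of voters.

- For each gate $a$, there are $R$ *probes* with ballot $a\succ x$.
- There are $Q$ groups of $g$ *free* voters, who rank all the gates and then $z$.
- There are $h_x=\lfloor S/2-gRy\rfloor$ voters who rank $x$ first, and $h_z=S-gR-h_x$ who rank $z$ first.

These numbers sum to $n$. Both $h_x$ and $h_z$ lie in $[0,Q)$, because $gR\le S/2<Q$ and $gR(1-y)\ge1$.

In each group, the orders of the gates form the rows of a Latin square with a fixed first column. Let $\Lambda$ be the set of these squares, so that a profile is a word in $\Lambda^Q$. Let $\mathcal F$ be a maximal set of words, any two of which differ in at least $Q/2$ positions.

**Proof of the fooling set property.** In these profiles and their mixtures, the first round elects exactly the gates. Let $y_a=1-\varphi_a$ be the fraction that gate $a$ then passes on.

In a profile of $\mathcal F$, setting every $y_a$ to $y$ gives each gate the score $Q(1-y^g)+R(1-y)=Q$. By uniqueness, these are the true factors. The score of $x$ is then

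$$
h_x+gRy\in(S/2-1,\,S/2],
$$

and $z$ wins.

Now take distinct $P,P'\in\mathcal F$. At least $Q/2$ free voters have different rankings in them, and each of these ranks some gate strictly higher in $P'$. So one gate $c$ is ranked higher in $P'$ by at least $Q/(2g)\ge n/(4g^2)$ voters. Form the mixture that takes these voters from $P'$ and all others from $P$. From now on, $(y_a)$ refers to this mixture.

If all gates still passed on the fraction $y$, each changed ballot would give $c$ at least $(1-y)^2y^g$ more than before. By (11), the score of $c$ would exceed $Q$ by at least $n/(128g^6)$. Its true score is $Q$. The contribution of a ballot to $c$ is a product of numbers in $[0,1]$, with at most one factor per gate, so it differs between the two situations by at most $\sum_a|y_a-y|$. Hence $\sum_a|y_a-y|\ge1/(128g^6)$. By the Cauchy–Schwarz inequality,

$$
\gamma:=\frac12\sum_a(y_a-y)^2\ge2^{-15}g^{-13}.
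$$

Put $\varepsilon=\sum_a(y_a-y)$, so that the score of $x$ has changed by $R\varepsilon$. The probes and free voters have total weight $gR+gQ$, of which the gates keep $gQ$. Thus $R\sum_ay_a+gQ\prod_ay_a=gR$. By the definition of $y$, this rearranges to

$$
\varepsilon=g(1-y)\Bigl(1-\prod_a\frac{y_a}y\Bigr). \tag{12}
$$

The second derivative of $\ln$ is at most $-1$ on $(0,1]$. Expanding around $y$ gives

$$
\prod_a\frac{y_a}y\le\exp(\varepsilon/y-\gamma),
$$

which also holds if some $y_a$ is zero. If $\varepsilon\le\gamma/4$, the product is at most $e^{-\gamma/2}$, and (11) and (12) give $\varepsilon\ge(1-e^{-\gamma/2})/2$. In either case, $\varepsilon$ is positive and $\varepsilon=\Omega(g^{-13})$.

Since $R=\Omega(n/g^2)$ and $n\ge m^{16}$, we have $R\varepsilon>1$ for large $m$. The score of $x$ then exceeds $S/2$, and $z$ loses.

**Cardinality of $\mathcal F$.** Hall [1948] proved that a Latin rectangle with $i$ rows of length $g$ can be extended by a further row in at least $(g-i)!$ ways. Applied to columns, this gives $|\Lambda|\ge\prod_{i=1}^{g-1}i!$, so $\log|\Lambda|=\Omega(g^2\log g)$.

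At most $2^Q|\Lambda|^{Q/2}$ words differ from a given word in fewer than $Q/2$ positions. As in the Gilbert–Varshamov bound, maximality implies $|\mathcal F|\ge(|\Lambda|/4)^{Q/2}$. Therefore $\log|\mathcal F|=\Omega(Qg^2\log g)=\Omega(nk\log k)$.

**Theorem 3.** *Let $m$ be sufficiently large, $n\ge m^{16}$ and $2\le k\le m/8$. Under Meek's method, STV has communication complexity $\Theta(n(m+k\log k))$.*

## 6 Discussion

The communication complexity of STV depends on its surplus rule. With a fixed number of seats, whole-ballot STV has the complexity of IRV. With two seats or more, exact Gregory transfers have that of Bucklin. With $\lfloor m/8\rfloor$ seats, Meek's method has that of Borda, so no protocol improves on collecting full rankings by more than a constant factor.

Under Gregory transfers, the number of decimals also affects the burden on voters, and the bound reaches order $nm$ once $D$ is of order $m^2$. The Scottish precision has $\sqrt D\approx316$, far more than the number of candidates in a ward. Our bounds are asymptotic and concern the worst case, however, and do not predict the cost of a typical election.

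We have not treated randomized protocols, or truncated Gregory transfers with more seats than Theorem 1 allows. It would also be useful to measure, on real ballots, how often voters of very small weight must be consulted.

## Appendix A. Existence and Uniqueness of the Keep Factors

Hill, Wichmann and Woodall [1987] established these properties for their formulation of Meek's method. For completeness, we verify them for our quota. Let $E$ be the set of elected candidates. At least one candidate is active while the count runs. The contribution of a ballot to a candidate is nondecreasing in that candidate's factor, and nonincreasing in all other factors.

**Existence.** Consider the vectors in $[0,1]^E$ that give every elected candidate a score of at least $Q$. This set is compact. It contains the factors of the previous round, completed by 1 for newly elected candidates. Choose a vector in it with the least sum. If some score exceeded $Q$, we could slightly lower the corresponding factor and remain in the set. So all these scores equal $Q$.

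**Uniqueness.** Let $\varphi,\varphi'$ be two solutions. Their entries are positive, since $Q>0$. Let $\psi$ be their coordinatewise minimum. By monotonicity, $\psi$ gives every elected candidate at least $Q$. The total weight kept by $E$ is nondecreasing in every factor, so it is at most $|E|Q$ under $\psi$. Hence $\psi$ is also a solution.

Suppose that $B=\{c:\psi_c<\varphi_c\}$ is nonempty. In passing from $\varphi$ to $\psi$, no ballot gives less to a candidate outside $B$. Take a ballot that gives positive weight to some $c\in B$ under $\varphi$. It ranks all active candidates after $c$, so there is a first non-eliminated candidate after $c$ that lies outside $B$. This candidate receives strictly more from the ballot under $\psi$. Yet the total score outside $B$ equals $n-|B|Q$ under both vectors, a contradiction. Thus $\varphi=\psi$, and likewise $\varphi'=\psi$.
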